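# The Sample Complexity of Segmenting a Prompt Without a Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a learner can find the boundaries between the examples of a few-shot prompt when the separator is an unknown one of $D$ candidate tokens. The existing guarantee, due to Abernethy, Agarwal, Marinov and Warmuth, assumes a pre-trained prior that favors the correct segmentation by a margin. We show that no prior is needed. Given $n$ i.i.d. examples from an arbitrary task, (a) a polynomial-time procedure finds the separators with error probability $O(\log D/n)$, (b) every procedure needs $\Omega(\log D)$ examples to succeed with probability above one half, and (c) once $n\ge D^4$, the optimal worst-case error is
$$\Theta\Big(\frac{\log D}{n\log\log D}\Big),$$
with a leading constant between $1/e$ and $1$ as $D\to\infty$. The iterated logarithm comes from a tree of tokens that imitate separators, which appears in both the algorithm and the lower bound.

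## 1 Introduction

In in-context learning (ICL), a language model picks up a task from examples written into its prompt [3]. The examples arrive as one string, and the model is not told which tokens separate them. This step matters in practice: changing the single character between examples can move benchmark accuracy by more than twenty points [11].

Abernethy et al. [1] formulated segmentation as a learning problem. The user picks two separators from $D$ candidate delimiters, and the other candidates may occur freely inside the examples. Their mechanism returns the pair whose segments are most likely under a pre-trained prior. It succeeds with probability $1-\delta$ from $O(c^{-2}\log^2(1/\nu)\log(D/\delta))$ examples, provided that the prior favors the truth by an expected log-likelihood margin $c$ and gives every chunk probability at least $\nu$. Other analyses assume that the pre-training distribution already treats the delimiter as an approximate reset [8, 12, 13]. Appendix A discusses further related work.

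These assumptions tie the user's format to the pre-training data, although much of the appeal of ICL lies in unfamiliar tasks. The prompt also carries evidence of its own, because cutting it in the right places yields an i.i.d. sample. We therefore ask: *Can a prompt be segmented with no prior at all, and how many examples does this take?*

**Our Contributions.** We keep the prompt model of [1] and drop its assumptions on the prior.

- **Segmentation for every task:** A multiplicative-weights procedure errs with probability $O(\log D/n)$. At constant confidence, this removes $c$ and $\nu$ from the bound of [1], and the remaining $\log D$ is necessary.
- **The optimal rate:** For $n\ge D^4$, a second procedure gains a factor of $\log\log D$. We show that it is asymptotically within a factor $e$ of optimal.
- **Lower bounds for every mechanism:** Our lower bounds hold for any architecture and any pre-training. They match the upper bound to within $O(\log\log D)$ for all $n$ and $D$.

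## 2 Problem Setting and Notation

### 2.1 Prompts and segmenters

The vocabulary contains a set $\mathcal V_{\rm delims}$ of $D\ge16$ delimiters and at least one other token, written $\circ$. An *instance* consists of a label separator $\ell$, a different example separator $s$, both in $\mathcal V_{\rm delims}$, a distribution on input strings $x$, and a labeling function $f$. The strings $x$ and $f(x)$ contain neither $\ell$ nor $s$, and are otherwise arbitrary. With $x_1,\dots,x_{n+1}$ i.i.d. and $y_i=f(x_i)$, the prompt is
$$z=x_1\,\ell\,y_1\,s\,x_2\,\ell\,y_2\,s\cdots x_n\,\ell\,y_n\,s\,x_{n+1}\,\ell .$$
This is the encoding of [1] with the begin token omitted.

**Definition 1** (Minimax segmentation error). A *segmenter* is a possibly randomized map from prompts to pairs of delimiters. For $n\ge1$, let
$$R(n,D)=\inf_{\text{segmenters}}\ \sup_{\text{instances}}\ \Pr[\text{output}\ne(\ell,s)].$$

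Our upper bounds use only that the pairs $(x_i,y_i)$ are i.i.d., so they also allow noisy labels.

### 2.2 The head and the rows

The last token of the prompt reveals $\ell$, so the problem is to find $s$. Equivalently, we must find where the query $x_{n+1}$ begins. Cutting at $\ell$ gives the *head* $h=x_1$ and $n$ *rows*
$$W_i=Y_i\,s\,X_i,\qquad Y_i=y_i,\quad X_i=x_{i+1}.$$
The two sides of a row are independent, since they come from different examples. The even-numbered rows are i.i.d. and independent of $h$. We write $W=YsX$ for a fresh row.

A delimiter is *feasible* if it is absent from the head and occurs exactly once in every row. We write $t\in u$ when token $t$ occurs in string $u$. The string $a,a+1,\dots,b$ is denoted $[a..b]$, and is empty if $a>b$. The weight of a set is the sum of the weights of its elements.

## 3 An Overview of Results

### 3.1 Where the ambiguity lies

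In the prompt

```
one : un . ; two : deux . ; three : trois . ; four :
```

both the period and the semicolon are feasible, and the rows alone cannot distinguish them. The head provides a clue: if the period were the separator, the head would be the only input without a semicolon.

A prior can overrule this clue. Take $s=b$, $x=\circ$ and $y=\circ a\circ$, where $a$ is another delimiter. For a positive prior $p_0$ on segments, the objective of [1] compares the separators $a$ and $b$ by a constant times $\big(p_0(\circ b\circ)/p_0(\circ a\circ)\big)^n$. If $p_0(\circ b\circ)>p_0(\circ a\circ)$, the margin assumption fails, and maximum likelihood is wrong with probability one for all large $n$.

The example suggests choosing the feasible token that occurs last. This rule can be poor. Suppose that $n\ge D$, that labels contain no delimiters, and that each input lists the other $D-2$ delimiters. Let an input omit at most one of them, each with probability $1/n$. With probability $\Omega(D/n)$, the head omits a token that no other input omits, and the rule fails.

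### 3.2 Segmenting from few examples

The dependence on $D$ can be improved exponentially.

**Theorem 1** (No prior is needed). *A polynomial-time segmenter errs with probability $O(\log D/n)$ on every instance.*

If $f$ lies in a known finite class $\mathcal F$, we can segment and then predict with a consistent hypothesis. On correctly segmented data, such a hypothesis has error above $u$ with probability at most $|\mathcal F|e^{-un}$. The whole pipeline therefore mislabels the query with probability $O((\log|\mathcal F|+\log D)/n)$.

**Theorem 2** (Logarithmically many examples are needed). *If $n\le(\ln D)/14$, then $R(n,D)\ge1/2$.*

### 3.3 The optimal rate

Theorems 1 and 2 suggest that the rate is $\log D/n$, as for learning a general class of $D$ hypotheses. For long prompts it is smaller.

**Theorem 3** (Lower bound at every prompt length). *For all $n$ and $D$,*
$$R(n,D)=\Omega\Big(\min\Big\{1,\frac{\log D}{n\log\log D}\Big\}\Big).$$

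**Theorem 4** (Optimal rate). *As $D\to\infty$, uniformly over $n\ge D^4$,*
$$\Big(\frac1e-o(1)\Big)\frac{\ln D}{n\ln\ln D}\ \le\ R(n,D)\ \le\ (1+o(1))\frac{\ln D}{n\ln\ln D}.$$
*The upper bound is attained in polynomial time.*

Thus, for $\delta$ below an absolute constant, the number of examples needed for error $\delta$ lies between
$$\Omega\Big(\log D+\frac{\log D}{\delta\log\log D}\Big)\qquad\text{and}\qquad O\Big(\frac{\log D}{\delta}\Big).$$
The two agree for constant $\delta$, and the first is the true order for $\delta\le D^{-4}$. In particular, the $\log(1/\delta)$ dependence in [1] cannot be obtained without an assumption on the task.

## 4 Segmenting with Multiplicative Weights

Both of our segmenters use two groups of $m$ independent rows,
$$\mathcal G_1=(W_2,W_4,\dots,W_{2m}),\qquad \mathcal G_2=(W_{2m+2},W_{2m+4},\dots,W_{4m}).$$

**Extracting a template.** Fix $\epsilon\in(0,1/8]$. Let $T_0$ be the set of delimiters that occur exactly once in every row of $\mathcal G_1$. For $t,t'\in T_0$, write $t\prec t'$ if $t$ precedes $t'$ in all but at most $\epsilon m$ of these rows. Let $T$ consist of the tokens of $T_0$ that are comparable with all the others. Since $3\epsilon<1$, the relation has no cycle of length two or three, so it orders $T$ linearly.

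Call $T$ *good* if $s\in T$ and, for every $t\prec t'$ in $T$,
$$\Pr[\,t,t'\text{ each occur once in }W,\text{ with }t\text{ first}\,]\ge1-2\epsilon. \tag{1}$$
Let $d(t)$ be the probability that $t$ does not occur exactly once in $W$, and let $p=\max_{t\in T_0}d(t)$.

**Lemma 1.** *The set $T$ is good with probability at least $1-2D^2e^{-\epsilon m/6}$, and $\mathbb E\,p\le(1+\ln D)/m$.*

We now erase all tokens outside $T$ and rename those in $T$ as $1,\dots,K$, in order. If $T$ is empty, the output is arbitrary. A row is then a noisy copy of $[1..K]$, and the head is a noisy copy of $[s+1..K]$.

**Locating the separator.** The noise may be arbitrarily correlated and concentrated near $s$. We also cannot check a guess against a row, because the row does not show where its input starts. The remedy is to use missing and repeated tokens as feedback. An input that misleads the decoder usually leaves many of these next to $s$.

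Set $m=\lfloor n/4\rfloor$, $\epsilon=1/8$ and $\mu_1\equiv1$ on $T$. For $\tau=1,\dots,m$:

1. Set $\bar\mu_\tau(t)=\mu_\tau(t)+\mu_\tau(t-1)$, with $\mu_\tau(0)=0$.
2. Let $E_\tau$ be the set of tokens that do not occur exactly once in the $\tau$-th row of $\mathcal G_2$.
3. Let $U_\tau$ be the union of all intervals $J\subseteq T$ with $\bar\mu_\tau(J\cap E_\tau)\ge\bar\mu_\tau(J)/4$.
4. Obtain $\mu_{\tau+1}$ by doubling $\mu_\tau(b)$ whenever $b\in U_\tau$ or $b+1\in U_\tau$.

Finally, draw $\tau$ uniformly from $\{1,\dots,m\}$ and output the smallest minimizer $b\in T$ of
$$c_\tau(b,h)=\bar\mu_\tau\{t\le b:t\in h\}+\bar\mu_\tau\{t>b:t\notin h\}.$$

**Theorem 5.** *For $n\ge4$, this segmenter errs with probability at most*
$$\frac{2(17\ln D+16)}{m\ln2}+2D^2e^{-m/48}.$$

Appendix B proves Lemma 1 and Theorem 5, and deduces Theorem 1.

## 5 Reaching the Optimal Rate

The second segmenter also uses the order of the tokens in the head. Suppose the head omits some $b>s$. If $b$ were the separator, the head would appear to begin with an *echo* of tokens that belong before $b$. We accept this explanation only if the rows show $b$ followed by echoes that are together much heavier.

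Extract a template as in Section 4, leaving $m$ and $\epsilon$ as parameters, and fix an integer $k\ge2$. Let $\mathcal G_3=(W_{4m+2},W_{4m+3},\dots,W_n)$.

**The echo forest.** Say that $b$ *claims* a token $t<b$ if some row of $\mathcal G_2$ has an occurrence of $t$, other than the first, for which the largest preceding token in that row is $b$. The parent of $t$ is its smallest claimant, and unclaimed tokens are *roots*. Let $w(b)\in[1,D]$ be the number of nodes in the subtree rooted at $b$.

For a string $x$, let $P_b(x)$ be the set of tokens in its longest prefix consisting of tokens smaller than $b$. We say that $b$ *accepts* $x$ if
$$k\,w(t)\le w(b)\quad\text{for every root }t\in P_b(x).$$

**The decision rule.** A *survivor* is a token that occurs exactly once in every row of $\mathcal G_2$ and $\mathcal G_3$. Every survivor is a root. A row $u\,b\,v$ *straddles* a survivor $b$ if both $u\ne[1..b-1]$ and $v\ne[b+1..K]$.

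1. If $h=[b+1..K]$ for a survivor $b$, output $b$.
2. Otherwise, output the largest survivor $b\notin h$ that accepts $h$ and is straddled by no row of $\mathcal G_3$. If there is none, output anything.

The analysis rests on two lemmas. The first says that the true separator rarely rejects the head.

**Lemma 2.** *If $\epsilon\le1/(4D)$, then conditionally on any $\mathcal G_1$ for which $T$ is good, $s$ fails to accept $h$ with probability at most $2k/m$.*

The second says that few inputs could mislead the rule by coming first. Fix the forest and a list of strings over $T\setminus\{s\}$. Call an entry $x$ *misleading*, with witness $b$, if:

- $b>s$ is a root, $b\notin x$, and $b$ accepts $x$; and
- every other entry contains $b$ exactly once, and has the form $u\,b\,v$ with $u=[s+1..b-1]$ or $v=[b+1..K]$.

**Lemma 3.** *Every list has at most $1+\log_kD$ misleading entries.*

**Theorem 6.** *If $m\ge1$, $4m<n$ and $\epsilon\le1/(4D)$, this segmenter errs with probability at most*
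$$\frac{2+\log_kD}{n-4m}+\frac{2k}{m}+n(2\epsilon D)^3+2D^2e^{-\epsilon m/6}.$$

Balancing $k$ against $\log_kD$ produces the iterated logarithm. The proofs are in Appendix C.

## 6 Tasks That Are Hard to Segment

In a *product instance*, all inputs and labels are independent, with one law for inputs and one for labels. Both are possibly empty strings over $\mathcal V_{\rm delims}\setminus\{\ell,s\}$. It suffices to prove lower bounds for these instances.

**Lemma 4.** *For every $\eta>0$, some segmenter errs with probability at most $R(n,D)+\eta$ on every product instance.*

**A tree of separators.** Fix $\ell$ and an ordered complete $B$-ary tree of height $H$, with $B\ge2$. It has fewer than $2B^H$ nodes, which we identify with distinct delimiters other than $\ell$. A *marking* $\theta$ selects one child $\theta(v)$ of each internal node $v$.

Given $\theta$, define a random procedure $\mathrm{Gen}(v)$. At a leaf it writes $v$. At an internal node it does the following, with fresh randomness in every call.

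1. Run $\mathrm{Gen}$ on the children of $v$ in order, up to and including $\theta(v)$.
2. With probability $\alpha$, return immediately. We say that $v$ *skips*.
3. Otherwise, run $\mathrm{Gen}$ on the remaining children and write $v$.
4. Pick at most one unmarked child, each with probability $\beta$. If $c$ is picked, write a fresh sample of $\mathrm{Tail}(c)$. This is the *echo* of $v$.

Here $\mathrm{Tail}(c)$ is the part of the output of $\mathrm{Gen}(c)$ after the leaf reached from $c$ by following marks. That leaf is written exactly once, because marked children are never skipped or echoed.

The marked path from the root is the *spine* $v_H,\dots,v_0$, where $v_j$ has height $j$. For $0\le j\le H$, run $\mathrm{Gen}(v_H)$ conditioned on $v_j$ not skipping, which is no condition when $j=0$. The output has the form $Y\,v_j\,X$, with $v_j$ occurring once. The strings $Y$ and $X$ depend on disjoint random choices. Their laws define a product instance $I(\theta,j)$ with separator $v_j$.

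A head in which $v_j$ skips, when the separator is the leaf $v_0$, looks like a head that begins with an echo, when the separator is $v_j$. The marking is unknown, so this confusion can occur at each of the $H$ levels.

**Theorem 7.** *Suppose that $H\ge1$, $2B^H\le D$, $0<\alpha H<1$ and $0<(B-1)\beta\le1$. Then*
$$R(n,D)\ \ge\ \frac{\alpha H\,(1-\alpha H)(1-\alpha)^n(1-\beta)^n}{1+\dfrac{\alpha H}{(B-1)\beta}}.$$

Appendix D proves this bound and deduces the lower bounds in Theorems 3 and 4. It also proves Lemma 4 and Theorem 2.

## 7 Conclusion

The i.i.d. structure of a prompt is enough to reveal its separators, and $\Theta(\log D)$ examples are necessary and sufficient at constant confidence. A well-matched prior improves the dependence on the confidence level, while a mismatched one can make maximum likelihood inconsistent.

Our guarantees use the format of [1], in which the prompt opens with an input and closes with the label separator. A factor of $\log\log D$ remains open between the regimes of Theorems 2 and 4. It also remains open whether a constant-depth transformer of modest size can attain these rates.

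## A Related Work

The closest work is [1], which supplies the problem and also implements its maximum likelihood rule in a transformer. We know of no earlier distribution-free guarantee or minimax lower bound for this problem.

Delimiters have long been studied in data extraction. Kushmerick et al. [9] give a PAC analysis of learning them from pages whose fields are already labeled. Unsupervised systems infer formats from token statistics [2, 4] or by optimizing a regularity score [5]. Our template step follows the idea in [2] of grouping tokens with equal occurrence counts and a consistent order.

Several of our tools are classical: multiplicative weights [10], prediction with a randomly chosen online iterate [7], and leave-one-out counting [6]. The interval covering in Appendix B is the argument behind the one-dimensional Hardy–Littlewood maximal inequality.

## B Proofs of the multiplicative-weights results

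**Proof of Lemma 1.** A token with $d(t)>u$ belongs to $T_0$ with probability at most $e^{-um}$. Hence $\Pr[p>u]\le\min\{1,De^{-um}\}$, and integration gives the bound on $\mathbb E\,p$. Moreover, $p\le\epsilon/4$ except with probability $De^{-\epsilon m/4}$.

Fix $t\ne s$ with $d(t)\le\epsilon/4$. Let $a_i$ and $b_i$ be the probabilities that $t$ occurs exactly $i$ times in $X$ and in $Y$, respectively. Independence gives
$$a_1b_0+a_0b_1\ge1-\epsilon/4 .$$
Since $b_0+b_1\le1$, one of $a_0,a_1$ is at least $1-\epsilon/4$, and the other is then at most $\epsilon/4$. So one of the two products is at least $1-\epsilon/2$. That is, $t$ occurs once, on a fixed side of $s$, with probability at least $1-\epsilon/2$. By the Chernoff bound, this fails in more than $\epsilon m$ rows with probability at most $e^{-\epsilon m/6}$. Outside these exceptional events, $s$ is comparable with every other token of $T_0$, so $s\in T$.

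Finally, an ordered pair violating (1) satisfies $t\prec t'$ with probability at most $e^{-\epsilon m/4}$, again by the Chernoff bound. The total failure probability is at most $(2D+D^2)e^{-\epsilon m/6}\le2D^2e^{-\epsilon m/6}$. ∎

**Proof of Theorem 5.** Condition on $\mathcal G_1$ and suppose that $T$ is good. Let $N$ be the number of rounds in which the weight of $s$ doubles.

*Doublings are rare.* Among the intervals defining $U_\tau$, take a minimal subfamily that covers it. No point lies in three of these intervals, so $\bar\mu_\tau(U_\tau)\le8\bar\mu_\tau(E_\tau)$. By the definition of $\bar\mu_\tau$, the doubled tokens have total $\mu_\tau$-weight at most $\bar\mu_\tau(U_\tau)$. Given the earlier rounds,
$$\mathbb E\,\bar\mu_\tau(E_\tau)\le p\,\bar\mu_\tau(T)\le2p\,\mu_\tau(T).$$
Therefore $\mathbb E\,2^N\le\mathbb E\,\mu_{m+1}(T)\le D(1+16p)^m$. Jensen's inequality gives
$$\mathbb E\,N\le\frac{\ln D+16pm}{\ln2}. \tag{2}$$

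*Mistakes cause doublings.* Let $YsX$ be the row used in round $\tau$. Condition on the earlier rounds and on $X$, and suppose that the smallest minimizer of $c_\tau(\cdot,X)$ is $b\ne s$. Define
$$J=\{t:\min(b,s)<t\le\max(b,s)\},$$
$$F=\{t\in J:t\le s,\ t\in X\}\cup\{t\in J:t>s,\ t\notin X\}.$$
Then
$$0\le c_\tau(s,X)-c_\tau(b,X)=\bar\mu_\tau(F)-\bar\mu_\tau(J\setminus F),$$
so $F$ carries at least half the weight of $J$. Note that $s\notin F$.

A token $t\in F$ belongs to $E_\tau$ unless $t<s$ and $t\notin Y$, or $t>s$ and $t\in Y$. By (1) for the pair formed by $t$ and $s$, and the independence of $Y$ and $X$, this exception has probability at most $1/4$. Markov's inequality shows that, with probability at least $1/2$, at least half the weight of $F$ lies in $E_\tau$. In that case $J\subseteq U_\tau$. Since $J$ contains $s$ or $s+1$, the weight of $s$ doubles.

The head has the law of $X$ and is also independent of the earlier rounds. So the round-$\tau$ decoder errs on $h$ with at most twice the probability that the weight of $s$ doubles in that round. Averaging over $\tau$ bounds the error by $2\,\mathbb E N/m$. Now apply (2), average over $\mathcal G_1$, and use Lemma 1. ∎

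**Proof of Theorem 1.** If $m\ge200\ln D$, the last term in Theorem 5 is at most $2e^{-m/100}=O(1/n)$. Otherwise $n=O(\log D)$ and the claim is trivial. ∎

## C Proofs of the optimal upper bound

Throughout, condition on $\mathcal G_1$ with $T$ good, and put $q=2\epsilon D\le1/2$. Call a label *normal* if it equals $[1..s-1]$, and an input *normal* if it equals $[s+1..K]$. Applying (1) to consecutive tokens shows that $W=[1..K]$ with probability at least $1-q$. Hence a fresh input or label is abnormal with probability at most $q$.

**Proof of Lemma 2.** Condition further on the labels $Y_i$ in $\mathcal G_2$, and let $I$ index the normal ones. The head and the inputs in $\mathcal G_2$ remain i.i.d.

A claim by $b<s$ concerns an occurrence before $s$ in its row, so it is determined by the labels. The conditioning therefore fixes $w(t)$ for all $t<s$. It also fixes the set $S$ of tokens $t<s$ having no claimant smaller than $s$.

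Suppose that $i\in I$ and $t\in S\cap P_s(X_i)$. This occurrence of $t$ is a repetition, because $t\in Y_i$, and the largest token before it is $s$. Thus $s$ is the parent of $t$, and
$$w(s)\ge w\Big(S\cap\bigcup_{i\in I}P_s(X_i)\Big). \tag{3}$$

Set $X_0=h$. Call an index $i\in I\cup\{0\}$ *flagged* if some $t\in S\cap P_s(X_i)$ lies in no other $P_s(X_{i'})$ and satisfies
$$k\,w(t)>w\Big(S\cap\bigcup_{i'\ne i}P_s(X_{i'})\Big),$$
where $i'$ ranges over $I\cup\{0\}$.

If $s$ does not accept $h$, some root $t\in P_s(h)$ has $k\,w(t)>w(s)$. As a root, $t$ lies in $S$ and in no $P_s(X_i)$ with $i\in I$. By (3), index $0$ is flagged.

At most $k$ indices are flagged. Indeed, $k+1$ flagged indices would supply $k+1$ distinct tokens, and the lightest would violate its inequality. By exchangeability, index $0$ is flagged with probability at most $k/(|I|+1)$.

Finally, $|I|$ is binomial with $m$ trials and success probability $\pi\ge1/2$, so
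$$\mathbb E\,\frac1{|I|+1}=\frac{1-(1-\pi)^{m+1}}{(m+1)\pi}\le\frac2m .\qquad∎$$

**Proof of Lemma 3.** Choose one witness for each misleading entry. A witness is absent from its own entry and present in all the others, so the witnesses are distinct. Order them as $b_1<\dots<b_r$.

For $j\ge2$, let $x$ be the entry with witness $b_j$, and write $x=u\,b_{j-1}\,v$. Since $b_j\notin x$, we have $v\ne[b_{j-1}+1..K]$. The condition on the witness $b_{j-1}$ then forces $u=[s+1..b_{j-1}-1]$. So the root $b_{j-1}$ belongs to $P_{b_j}(x)$. Because $b_j$ accepts $x$,
$$w(b_j)\ge k\,w(b_{j-1}).$$
It follows that $k^{r-1}\le D$. ∎

**Proof of Theorem 6.** If $h$ is normal, step 1 outputs $s$. An error therefore requires one of four events:

- (a) $h$ is abnormal and some row of $\mathcal G_3$ straddles $s$.
- (b) $s$ does not accept $h$.
- (c) No row of $\mathcal G_3$ straddles $s$, and step 1 outputs some $b\ne s$.
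- (d) No row of $\mathcal G_3$ straddles $s$, and some $b>s$ meets the conditions of step 2.

For each row of $\mathcal G_3$, the strings $h,Y_i,X_i$ are independent. So (a) has probability at most $nq^3$. Lemma 2 bounds (b) by $2k/m$.

For the remaining events, condition also on $\mathcal G_2$, which fixes the forest. The head and the inputs in $\mathcal G_3$ form a list of $n-4m$ i.i.d. strings. If no row of $\mathcal G_3$ straddles $s$, then every survivor $b>s$ occurs exactly once in each input $X_i$ of $\mathcal G_3$. Otherwise it would occur in $Y_i$ and not in $X_i$, making both abnormal.

In event (c), we have $b>s$ because $s\notin h$. So the head equals $[b+1..K]$ for some $b$ that occurs in every other entry of the list. At most one entry has this property, since $[b'+1..K]$ omits $b$ whenever $b'\ge b$. By exchangeability, (c) has probability at most $1/(n-4m)$.

In event (d), each row of $\mathcal G_3$ has the form $Y_i\,s\,u\,b\,v$. It does not straddle $b$, so $u=[s+1..b-1]$ or $v=[b+1..K]$. Hence the head is misleading, with witness $b$. By Lemma 3 and exchangeability, (d) has probability at most $(1+\log_kD)/(n-4m)$.

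Add these four bounds and the probability that $T$ is not good. ∎

**Proof of the upper bound in Theorem 4.** Choose
$$g=\lceil\ln\ln D\rceil,\qquad m=\lfloor n/g\rfloor,\qquad k=\lceil g^{-3}\ln D\rceil,\qquad \epsilon=\frac{24\ln n}{m}.$$
For large $D$ and $n\ge D^4$, Theorem 6 applies. Its four terms are, in order,
$$(1+o(1))\frac{\ln D}{n\ln\ln D},\qquad O\Big(\frac{\ln D}{g^2n}\Big),\qquad O\Big(\frac{g^3D^3\ln^3n}{n^2}\Big),\qquad \frac{2D^2}{n^4}.$$
The second is of lower order than the first, and the last two are $o(1/n)$. ∎

## D Proofs of the lower bounds

**Proof of Lemma 4.** Take a segmenter with worst-case error at most $R(n,D)+\eta/2$, and an integer $N\ge2n^2/\eta$. Given a product prompt, insert just before each $\ell$ a tag $\circ^a$, with $a$ drawn independently and uniformly from $\{1,\dots,N\}$. Also insert $\circ$ just after each $\ell$ except the last. Run the segmenter on the result.

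For comparison, draw $\Phi(1),\dots,\Phi(N)$ independently from the label law. Each value of $\Phi$ defines an ordinary instance, with inputs $x\circ^a$ and labeling function $f(x\circ^a)=\circ\,\Phi(a)$. Conditionally on the first $n$ tags being distinct, its prompt, averaged over $\Phi$, has the same law as the modified product prompt. The tags collide with probability at most $n^2/N\le\eta/2$. ∎

**Proof of Theorem 2.** Fix $\ell$ and draw $s$ uniformly from the other $D'=D-1$ delimiters. Generate each input and label by drawing uniformly from these delimiters until $s$ appears, and discarding that last draw.

A string $u$ avoiding $s$ has probability $(D')^{-|u|-1}$. Every feasible token therefore gives the prompt the same likelihood, and other tokens give it likelihood zero. If $M$ is the number of feasible tokens, any segmenter succeeds with probability at most $\mathbb E[1/M]$.

Equivalently, generate each string by giving every token a rate-one Poisson clock and recording the rings before the first ring of $s$. Let $L$ be the duration of the head and $G_i$ the total duration of row $i$. Then $L$ is a unit exponential and $G_i$ is a sum of two independent unit exponentials. Given the durations, each token other than $s$ is feasible independently with probability
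$$\pi=e^{-L}\prod_{i=1}^nG_ie^{-G_i}.$$
So $M-1$ is binomial with $D'-1$ trials, and $\mathbb E[1/M\mid\pi]\le1/(D'\pi)$.

Since $\mathbb E\ln G_i=\Gamma'(2)>0$, the nonnegative variable $\ln(1/\pi)$ has mean at most $2n+1$. Markov's inequality yields
$$\mathbb E[1/M]\le\frac14+\frac{e^{8n+4}}{D'}.$$
This is at most $1/2$ when $D\ge e^{14n}$. Lemma 4 completes the proof. ∎

**Proof of Theorem 7.** Fix a segmenter with error at most $r$ on every $I(\theta,j)$.

A *link* is a triple $\xi=(\theta,\theta',j)$, where $1\le j\le H$ and $\theta'$ differs from $\theta$ exactly at the spine node $v_j$ of $\theta$. This is also the height-$j$ spine node of $\theta'$. For each $j$, every marking is the first entry of $B-1$ links and the second entry of $B-1$ links. We attach two sub-probability measures to a link, using the spine of $\theta$ throughout.

*A common measure on rows.* Let $\rho_\xi$ be the law of the output of $\mathrm{Gen}(v_H)$, restricted to the event that $v_j$ does not skip and its echo picks neither $\theta(v_j)$ nor $\theta'(v_j)$. Its mass is $(1-\alpha)(1-\beta)$.

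This measure is the same under both markings. On this event all children of $v_j$ are generated in order, and each permitted echo outcome has the same probability. No other part of the run consults the mark at $v_j$, because ancestors of $v_j$ echo only into unmarked subtrees. Hence the row laws of both $I(\theta,0)$ and $I(\theta',j)$ dominate $\rho_\xi$.

*A common measure on heads.* Let $Z$ be the string written after $\mathrm{Gen}(v_j)$ returns. It is independent of that call, and its law is the same under both markings. Let $\lambda_{\theta,j}$ be the law of the concatenation $\mathrm{Tail}(v_{j-1})\,Z$, restricted to the event that none of $v_1,\dots,v_{j-1}$ skips. Its mass is at least $1-\alpha H$.

Under $I(\theta,0)$, split according to the lowest spine node that skips. This shows that the head law dominates
$$\sum_{j=1}^H\alpha\,\lambda_{\theta,j}. \tag{4}$$
Under $I(\theta',j)$, the head is the echo of $v_j$ followed by $Z$. The children available for this echo are exactly the nodes $\theta(v_j)$ for which $(\theta,\theta',j)$ is a link, and the two markings agree within their subtrees. So this head law dominates
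$$\sum_{\theta:\,(\theta,\theta',j)\text{ is a link}}\beta\,\lambda_{\theta,j}. \tag{5}$$

*Counting errors.* In a product instance, the head and all rows are independent. The measure $\lambda_{\theta,j}\otimes\rho_\xi^{\otimes n}$ has mass at least
$$\gamma=(1-\alpha H)(1-\alpha)^n(1-\beta)^n.$$
Let $a_\xi$ be the integral, against this measure, of the probability that the segmenter names the spine leaf of $\theta$. Let $\bar a$ be the average of $a_\xi$ over all links.

Naming a leaf is an error under $I(\theta',j)$. By (5), $\beta\sum_\theta a_{(\theta,\theta',j)}\le r$ for each $\theta'$ and $j$. Thus
$$\bar a\le\frac{r}{(B-1)\beta}.$$
Under $I(\theta,0)$, every answer other than the spine leaf is an error. Dividing the $j$-th term of (4) equally among its $B-1$ links gives
$$r\ge\frac{\alpha}{B-1}\sum_{j,\theta'}\big(\gamma-a_{(\theta,\theta',j)}\big).$$
Averaging over $\theta$, we obtain
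$$r\ge\alpha H(\gamma-\bar a)\ge\alpha H\gamma-\frac{\alpha H}{(B-1)\beta}\,r .$$
Rearrange and apply Lemma 4. ∎

**Proof of Theorem 3.** Let $H$ be the largest integer with $H\le n$ and $2(H+1)^H\le D$. Then $H\ge1$ and $H=\Omega(\min\{n,\log D/\log\log D\})$. Theorem 7 with $B=H+1$ and $\alpha=\beta=1/(4n)$ gives
$$R(n,D)\ge\frac12\cdot\frac H{4n}\Big(\frac34\Big)^3\ge\frac H{19n}.\qquad∎$$

**Proof of the lower bound in Theorem 4.** Let $g=\lceil\ln\ln D\rceil$, and let $H$ be the largest integer with $2(g^2H+1)^H\le D$. Then $H=(1+o(1))\ln D/\ln\ln D$. Choose
$$B=g^2H+1,\qquad\alpha=\frac1n,\qquad\beta=\frac1{gn}.$$
For large $D$, the hypotheses of Theorem 7 hold for all $n\ge\ln^2D$, and in particular for $n\ge D^4$. We conclude that
$$R(n,D)\ge\frac Hn\cdot\frac{(1-H/n)(1-1/n)^n(1-1/g)}{1+1/g}=\Big(\frac1e-o(1)\Big)\frac{\ln D}{n\ln\ln D}.\qquad∎$$
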